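\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\sets}[1]{\mathcal{#1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cell}{\operatorname{cell}}

\title{\textbf{Learning Optimal Classification Trees:\\ Ideal Max-Flow Formulations for Two Datapoints\\ Can Require Doubly Exponential Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the max-flow formulation of Aghaei, G\'omez and Vayanos for classification trees of depth $d$ can be strengthened. Its network with $O(2^d)$ arcs describes the convex hull for one datapoint. We show that the situation changes with the second datapoint. Suppose that there are at least two classes, that $d$ is large, and that the binary features of two datapoints exhibit all four patterns $00,01,10,11$. Then \emph{every} rational number in $[1/2,1]$ with denominator at most $2^{2^{d-O(\log^* d)}}$ is the difference of two fixed coefficients in a facet of the decision tree polytope that bounds the accuracy on this pair. We deduce that every max-flow, min-cost flow or totally unimodular Benders' subproblem that gives the convex hull bound for the pair has size at least $2^{2^{d-O(\log^* d)}}$. This holds for arbitrary real costs, and for capacities that are arbitrary real affine functions of the tree variables. Both bounds are optimal up to the $\log^* d$ term, while a general linear program of size $O(2^d)$ suffices. The size bound concerns exact formulations: a network with $(2^d/\varepsilon)^{O(d)}$ arcs achieves additive error $\varepsilon$.
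\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

Mixed-integer programming (MIP) has been a standard tool for learning optimal classification trees since the work of Bertsimas and Dunn (2017). Its effectiveness depends on the strength of the linear programming (LP) relaxation and on the cost of solving it. It is therefore useful to know how strong a relaxation can be while keeping the structure that makes it cheap.

\paragraph{Flow-Based Formulations.} Aghaei, G\'omez and Vayanos (2020, 2025) let each datapoint send flow through a network whose capacities are affine functions of the branching and labeling variables. Their Benders' decomposition then has one max-flow subproblem per datapoint. They prove that the minimum cuts returned by their separation procedure define facets of the \emph{decision tree polytope}. Each of these facets involves one datapoint and has coefficients in $\{0,\pm1\}$. Alston, Validi and Hicks (2022) develop further formulations based on flows and cuts.

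\paragraph{Inequalities on Several Datapoints.} Separate networks allow different datapoints to interpret the same fractional tree in incompatible ways. Aghaei et al.\ (2020, \S2.2.3) and Tu, Fan and Wu (2026) give particular families of inequalities that couple several datapoints. Tu and Fan (2026) give an exact formulation whose variables are indexed by root-to-leaf paths together with their features. These works do not determine how complex the facets can be, nor whether a stronger network could generate them.

\paragraph{The Expressive Power of Networks.} Fiorini and Pashkovich (2013) prove exponential lower bounds for writing certain polytopes as projections of uncapacitated flow polyhedra. Their model differs from a Benders' subproblem, in which the original variables appear in the capacities. It is also known that two-commodity flow on general graphs can simulate linear programming (Itai, 1978), and that a small LP can have every reciprocal $1/j$ in an exponentially long range as a vertex coordinate (arXiv:2612.21167, Lemma 3.4). Those constructions are free to design the graph or the constraints. In a classification tree the graph is a fixed binary tree, and the constraints are dictated by the data.

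\paragraph{Discussion \& Motivation.} The smallest step beyond one network per datapoint is one network per \emph{pair} of datapoints. This step looks harmless. A pair sees only four kinds of features, and its convex hull has an LP description of size $O(2^d)$. One might thus expect a network of similar size, with a correspondingly simple family of facets. We show that neither exists.

\subsection{Proposed Approach \& Contributions}

We say that two datapoints \emph{cross} if their features exhibit all four patterns $00,01,10,11$. With one column per level of each categorical attribute, two datapoints cross as soon as they agree on one attribute with at least two levels and differ on another. Items \emph{(b)} and \emph{(c)} below hold for every dataset with at least two classes and a crossing pair, and for all sufficiently large $d$.
\begin{enumerate}[label=\emph{(\alph*)}]\setlength\itemsep{0em}
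\item We record that the flow formulation gives the convex hull for one datapoint. For any two datapoints, the hull bound is given by an LP of size $O(2^d)$ and by a network with $2^{O(2^d)}$ arcs. It is approximated within $\varepsilon$ by a network with $(2^d/\varepsilon)^{O(d)}$ arcs.
\item We show that the facets bounding the accuracy on a crossing pair realize every rational in $[1/2,1]$ with denominator at most $2^{2^{d-O(\log^*d)}}$. No such facet has a denominator above $2^{O(2^d)}$.
\item We deduce that an exact subproblem for the pair needs size $2^{2^{d-O(\log^*d)}}$ if its matrix is totally unimodular and the tree variables enter affinely in its right hand side. We also obtain lower bounds for division-free algorithms and for Chv\'atal--Gomory cuts.
\end{enumerate}
Here $\log^*$ is the iterated logarithm. The main technical contribution is \emph{(b)}. We assign prices to the decisions of the tree so that the ties among optimal trees carry out exact arithmetic. The tree encodes $2^{d-O(\log^*d)}$ arbitrary bits, which is close to its number of nodes.

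We set up the model and treat one datapoint in \S\ref{sec:form}. We give the upper bounds for pairs in \S\ref{sec:pairs} and the lower bounds in \S\ref{sec:lower}. The construction behind the lower bounds is in Appendix~\ref{app}.

\section{Decision Tree Formulation}\label{sec:form}

\subsection{Problem Formulation}

We follow the notation of Aghaei et al.\ (2020). Datapoint $i\in\sets I$ has features $x^i\in\{0,1\}^{\sets F}$ and a label $y^i\in\sets K$. A perfect binary tree of depth $d$ has internal nodes $\sets N$ and leaves $\sets L$. The root is node $1$, and node $n\in\sets N$ has children $\ell(n)=2n$ and $r(n)=2n+1$.

A \emph{tree} $T$ selects one \emph{action} at every node. An internal node may branch on a feature $f$, in which case $b_{nf}=1$ and datapoint $i$ goes left if $x^i_f=0$ and right otherwise. Any node may predict a class $k$, in which case $w_{nk}=1$. Any node may also be \emph{idle}, in which case all of its variables are zero and a datapoint that reaches it is misclassified. A tree is \emph{balanced} if every internal node branches and every leaf predicts.

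For $S\subseteq\sets I$, let $e_T(S)$ be the number of datapoints of $S$ that $T$ misclassifies. Let $\sets H_\le$ be the set of all $(b,w,g)$ such that $(b,w)$ encodes a tree $T$ and $g^i\le1-e_T(\{i\})$ for all $i$. The decision tree polytope of Aghaei et al.\ (2020) is the full-dimensional polyhedron $\conv(\sets H_\le)$.

We write $\xi$ for $(b,w)$ together with the indicators of the idle actions, which are affine in $(b,w)$. Let $\xi^T$ be the vector of tree $T$. Let $\sets X$ be the convex hull of all $\xi^T$, and let $\sets X_0$ be the face spanned by the balanced trees. The strongest concave bound on the number of correctly classified datapoints in $J\subseteq\sets I$ is
\[
\varphi_J(\xi):=\max\Big\{\sum_{i\in J}g^i:\ (b,w,g)\in\conv(\sets H_\le)\Big\},\qquad \xi\in\sets X .
\]

A \emph{subproblem} is a linear program
\begin{equation}\label{eq:sub}
\psi(\xi)=\max\{c^\top z:\ Gz\le h(\xi)\},
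\end{equation}
where $G$ is an integer matrix, $c$ is a real vector and $h$ is a real affine map. It is \emph{ideal for $J$} if $\psi=\varphi_J$ on $\sets X$. Its \emph{complexity} is the smallest $s$ such that $G$ has at most $s$ rows, at most $s$ columns, and no square subdeterminant larger than $s$ in absolute value. A max-flow or min-cost flow problem with $m$ arcs has a totally unimodular matrix, and hence complexity $O(m)$.

\subsection{Strength of the Flow-Based Formulation}

We first express $\varphi_J$ in terms of prices and potentials. This is an instance of the standard passage from dynamic programming to linear programming (Martin, Rardin and Campbell, 1990). For $S\subseteq J$, let $S^0_f$ and $S^1_f$ be the datapoints of $S$ that feature $f$ sends left and right.

\begin{lemma}\label{lem:dual}
For $\xi\in\sets X$, the value $\varphi_J(\xi)$ equals
\begin{equation}\label{eq:dual}
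\begin{aligned}
\min\;\;&|J|-U_1(J)+\pi^\top\xi\\
\text{s.t.}\;\;&U_n(S)\le\pi_{nf}+U_{\ell(n)}(S^0_f)+U_{r(n)}(S^1_f)&&\forall n\in\sets N,\ f\in\sets F,\ S\subseteq J\\
&U_n(S)\le\pi_{nk}+|\{i\in S:y^i\ne k\}|&&\forall n\in\sets N\cup\sets L,\ k\in\sets K,\ S\subseteq J\\
&U_n(S)\le\pi_{n,\mathrm{idle}}+|S|,\quad 0\le U_n(S)\le|S|&&\forall n\in\sets N\cup\sets L,\ S\subseteq J.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By definition, $\varphi_J(\xi)$ is the largest mean of $|J|-e_T(J)$ over distributions on trees with mean $\xi$. LP duality gives
\[
\varphi_J(\xi)=\min_\pi\Big\{|J|-\min_T\big[\pi^\top\xi^T+e_T(J)\big]+\pi^\top\xi\Big\}.
\]
Adding a constant to all prices at one node does not change the expression in braces. We may thus take an optimal $\pi$ whose smallest entry at each node is zero. Let $U_n(S)$ be the minimum, over subtrees rooted at $n$, of the total price plus the number of errors on $S$. Then $(U,\pi)$ is feasible in \eqref{eq:dual} with value $\varphi_J(\xi)$.

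Conversely, let $(U,\pi)$ be feasible. The constraints for $S=\emptyset$ give $\pi\ge0$. Induction from the leaves then gives $U_1(J)\le\pi^\top\xi^T+e_T(J)$ for every $T$. Hence the objective is at least $\varphi_J(\xi)$.
\end{proof}

The network of Aghaei et al.\ (2020) for datapoint $i$ has an arc of capacity $1$ from the source to the root. The arcs from $n$ to $\ell(n)$, to $r(n)$ and to the sink have capacities $\sum_{f:x^i_f=0}b_{nf}$, $\sum_{f:x^i_f=1}b_{nf}$ and $w_{ny^i}$, respectively.

\begin{proposition}\label{prop:one}
This max-flow subproblem is ideal for $\{i\}$.
\end{proposition}
\begin{proof}
Put $p_n=U_n(\{i\})\in[0,1]$ in \eqref{eq:dual}. The least feasible price is $(p_n-p_{\ell(n)})^+$ for a feature with $x^i_f=0$, and $(p_n-p_{r(n)})^+$ for a feature with $x^i_f=1$. It is $p_n$ for class $y^i$, and zero for all other actions. Give the source potential $1$ and the sink potential $0$. The objective is then the sum over all arcs of the capacity times the positive part of the potential drop. This is the minimum cut LP.
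\end{proof}

Any inequality that strengthens the flow relaxation in the variables $(b,w,g)$ must therefore involve at least two datapoints.

\section{Benders' Subproblems for Pairs of Datapoints}\label{sec:pairs}

From now on $J=\{1,2\}$ and $\varphi=\varphi_J$. The \emph{pattern} of feature $f$ is the word $x^1_fx^2_f$. For instance, a feature with pattern $01$ sends datapoint 1 left and datapoint 2 right. The following example shows that networks with integer coefficients already fall short at depth three.

\begin{example}\label{ex}
Let $d=3$, $y^1=1$ and $y^2=2$. Let $f$ and $f'$ have patterns $01$ and $10$. Consider the face of $\sets X$ on which nodes $1,2,5$ branch on $f$ or $f'$, nodes $3,4,10$ predict class 1, node $11$ predicts class 2, and all other nodes are idle. Its coordinates are $(b_{1f'},b_{2f},b_{5f})$. The number of correctly classified datapoints is $0$ at $(0,0,0)$, is $2$ at $(1,1,1)$, and is $1$ at the other six vertices. Hence
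\[
g^1+g^2\le\tfrac12\,(1+b_{1f'}+b_{2f}+b_{5f})
\]
is valid on this face. It is tight at the four vertices with odd coordinate sum, whose mean is $(\frac12,\frac12,\frac12)$. At that point $\varphi=5/4$, whereas the two flows of Proposition~\ref{prop:one} add up to $3/2$.

Now take any max-flow network whose capacities have integer coefficients and whose value is at least the accuracy at every tree. Its value at this point is at least $5/4$ by concavity, and it is a multiple of $1/2$. So no such network, of any size, improves on $3/2$.\qed
\end{example}

Fractional coefficients remove this obstacle. The next result says what can be achieved with them.

\begin{proposition}\label{prop:two}
For any two datapoints, the following hold.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item There is an ideal subproblem with $O(2^d)$ rows and columns.
\item There is an ideal max-flow subproblem with $2^{O(2^d)}$ arcs.
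\item If $g^1+g^2\le L(b,w)$ defines a facet of $\conv(\sets H_\le)$, then the coefficients of $L$ are rationals with a common denominator at most $2^{O(2^d)}$.
\item For $0<\varepsilon\le1$, there is a max-flow subproblem with $(2^d/\varepsilon)^{O(d)}$ arcs whose value lies between $\varphi$ and $\varphi+\varepsilon$ on $\sets X$.
\end{enumerate}
\end{proposition}
\begin{proof}
Actions that treat the two datapoints in the same way have the same constraints in \eqref{eq:dual}, so they may share a price. This leaves at most eight prices per node. The LP then has $O(2^d)$ variables and constraints, and $\xi$ appears only in its objective. Its dual proves \emph{(i)}.

The feasible region of this LP is pointed and has $2^{O(2^d)}$ vertices. Each vertex defines an affine function of $\xi$ that is nonnegative on $\sets X$, and $\varphi$ is the minimum of these functions. A path with one arc per function proves \emph{(ii)}.

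A facet as in \emph{(iii)} projects onto a full-dimensional subset of $\sets X$ on which $L=\varphi$. So $L$ is one of the vertex functions. Each constraint has an integer constant and at most four nonzero coefficients, all equal to $\pm1$. Cramer's rule and Hadamard's inequality now give \emph{(iii)}.

For \emph{(iv)}, let $\delta=1/\lceil2^{d+2}/\varepsilon\rceil$. Restrict the potentials in \eqref{eq:dual} to multiples of $\delta$, and set each price to its least feasible value. Rounding optimal potentials down raises each such price by at most $2\delta$ and lowers $U_1(J)$ by at most $\delta$. The optimum therefore grows by at most $2^{d+2}\delta\le\varepsilon$.

The restricted objective is a sum of nonnegative affine terms, one for each node. The term of a node depends only on the potentials of that node and its children. Each node has at most $\Gamma=(2/\delta+1)^3$ choices of potentials. The minimum can thus be computed from the leaves upward by minima and sums, that is, by series and parallel composition of networks. For fixed potentials at a node of height $t$, the number of arcs satisfies $m_t\le\Gamma^2(1+2m_{t-1})$, with $m_0=1$. The total is $\Gamma^{O(d)}$.
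\end{proof}

\section{Facets and Lower Bounds}\label{sec:lower}

We now show that parts \emph{(ii)} and \emph{(iii)} of Proposition~\ref{prop:two} are nearly tight. Throughout this section, datapoints 1 and 2 cross, $|\sets K|\ge2$, and $d\ge d_0$. We fix classes $\bar y^1\ne y^1$ and $\bar y^2\ne y^2$, and we set
\[
Q_d:=2^{2^{d-c_0\log^*d}} .
\]
Here $c_0$ and $d_0$ are sufficiently large absolute integer constants. The rest of the dataset is arbitrary.

For an affine function $L(b,w)$ and a leaf $n$, let $\partial_nL$ be the coefficient of $w_{ny^1}$ minus the coefficient of $w_{n\bar y^1}$. We say that an inequality holds, or is tight, \emph{at a tree} $T$ if it does so when $\xi=\xi^T$ and $g^i=1-e_T(\{i\})$ for all $i$. All of our lower bounds follow from the next statement.

\begin{proposition}\label{prop:key}
There is a leaf $n^*$, depending only on $d$, with the following property. For every rational $\kappa\in[1/2,1]$ with denominator at most $Q_d$, there is a nonempty set $\sets T_\kappa$ of balanced trees such that:
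\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item some inequality $g^1+g^2\le L_\kappa(b,w)$ is valid for $\sets H_\le$ and tight at all trees in $\sets T_\kappa$;
\item if $a_1g^1+a_2g^2\le L(b,w)$ holds at all balanced trees and is tight at all trees in $\sets T_\kappa$, then $a_1=a_2$ and $\partial_{n^*}L=\kappa a_1$.
\end{enumerate}
\end{proposition}
The proof is given in Appendix~\ref{app}.

\begin{theorem}\label{thm:facet}
Let datapoints 1 and 2 cross, let $|\sets K|\ge2$ and let $d\ge d_0$. For every rational $\kappa\in[1/2,1]$ with denominator at most $Q_d$, the polyhedron $\conv(\sets H_\le)$ has a facet $g^1+g^2\le L(b,w)$ with $\partial_{n^*}L=\kappa$.
\end{theorem}
\begin{proof}
The polyhedron is full-dimensional, and the inequality of Proposition~\ref{prop:key}\emph{(i)} supports it. That inequality is therefore a positive combination of facet-defining inequalities, each of which is tight at all trees in $\sets T_\kappa$.

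The variables $g^i$ are unbounded below, so their coefficients on the left hand side of any valid inequality are nonnegative. Hence none of these facets involves $g^i$ with $i\notin\{1,2\}$, and at least one has a positive coefficient on $g^1$. Apply Proposition~\ref{prop:key}\emph{(ii)} to that facet and rescale.
\end{proof}

One large denominator would not obstruct a small network, since it could be written into a capacity. The obstruction is that \emph{all} denominators must be produced from one short list of real numbers. The counting step below is in the spirit of lower bounds for representing many numbers as subset sums of a few, see Moulton (2001).

\begin{theorem}\label{thm:size}
Let datapoints 1 and 2 cross, let $|\sets K|\ge2$ and let $d\ge d_0$. Every subproblem \eqref{eq:sub} with $\psi=\varphi$ on $\sets X_0$ has complexity at least $Q_d^{1/3}$. In particular, every max-flow or min-cost flow subproblem that is ideal for the pair has at least $2^{2^{d-O(\log^*d)}}$ arcs.
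\end{theorem}
\begin{proof}
Let $s\ge2$ be an upper bound on the complexity. Let $\gamma$ be the vector obtained by applying $\partial_{n^*}$ to each component of $h$.

Fix a prime $P$ with $s<P\le Q_d$, and let $\kappa=1-1/P$. Let $\xi^*\in\sets X_0$ be the mean of $\xi^T$ over $T\in\sets T_\kappa$. By Proposition~\ref{prop:key}\emph{(i)}, $\varphi(\xi^*)$ is the mean of $2-e_T(J)$ over $\sets T_\kappa$. Choose a vertex $u$ of $\{u\ge0:G^\top u=c\}$ that is optimal for the dual of \eqref{eq:sub} at $\xi^*$.

By weak duality, $g^1+g^2\le u^\top h(\xi)$ holds at all balanced trees. By strong duality, it is tight on average over $\sets T_\kappa$, and hence at each tree in $\sets T_\kappa$. Proposition~\ref{prop:key}\emph{(ii)} gives $u^\top\gamma=1-1/P$.

The rows of $G$ in the support of $u$ are linearly independent. By Cramer's rule, $\delta_Pu=M_Pc$ for an integer $\delta_P\in[1,s]$ and an integer matrix $M_P$. This matrix has the same shape as $G$, and its entries are at most $s$ in absolute value. Thus
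\begin{equation}\label{eq:prime}
\gamma^\top M_P\,c=\delta_P\,(1-1/P).
\end{equation}

Among the matrices $M_P$, choose a maximal linearly independent family $M_{P_1},\dots,M_{P_m}$, where $m\le s^2$. Choose $m$ positions on which they are independent, and let $\Delta\ne0$ be the corresponding determinant. Hadamard's inequality gives $|\Delta|\le(s\sqrt m)^m\le s^{2s^2}$. For each $P$, Cramer's rule gives integers $\Delta_j$ with $\Delta M_P=\sum_j\Delta_jM_{P_j}$. By \eqref{eq:prime},
\[
\Delta\,\delta_P\,(1-1/P)=\sum_{j=1}^m\Delta_j\,\delta_{P_j}(1-1/P_j).
\]
If $P\notin\{P_1,\dots,P_m\}$, the right hand side has a denominator coprime to $P$. Since $\delta_P<P$, it follows that $P$ divides $\Delta$.

The number of primes up to $Q_d$ is therefore at most $s+s^2+2s^2\log_2s$. By Chebyshev's theorem, this number is $\Omega(Q_d/\log Q_d)$. For $d\ge d_0$, this forces $s\ge Q_d^{1/3}$.
\end{proof}

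Theorem~\ref{thm:size} only requires exactness on $\sets X_0$, so it also covers models restricted to balanced trees. It applies to formulations for the whole dataset as well. If $\conv(\sets H_\le)$ is described over $\sets X$ by $Gz\le h(\xi)$ and $g^i\le(c^i)^\top z$ for $i\in\sets I$, then the objective $c^1+c^2$ gives an ideal subproblem for the pair.

Augmenting path algorithms, like the separation procedure of Aghaei et al.\ (2020), only add, subtract and compare capacities. No algorithm of this kind can evaluate $\varphi$ on all of $\sets X$, whatever its running time.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:facet}, consider an algorithm that returns $\varphi$ on every real input in $\sets X$. Suppose that it has a finite list of rational constants, and that it only adds, subtracts, compares, and multiplies by constants in the list. Then the list has $\Omega(Q_d)$ bits.
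\end{corollary}
\begin{proof}
Let $R$ be the product of the denominators in the list. Each run returns the value of an affine function with coefficients in $\mathbb Z[1/R]$, and there are countably many such functions. The right hand side $L$ of a facet in Theorem~\ref{thm:facet} equals $\varphi$ on a set of positive volume, so $L$ is one of them. Taking $\kappa=1-1/P$ shows that every prime $P\le Q_d$ divides $R$. Chebyshev's theorem gives $\log R=\Omega(Q_d)$.
\end{proof}

General purpose cuts are also slow to reach these facets. We use the coefficient growth argument of Chv\'atal, Cook and Hartmann (1989).

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:facet}, consider the LP relaxation of the Benders' master problem with all min-cut inequalities, and let $m$ be its number of variables $(b,w,g)$. Treating all variables as integer, its Chv\'atal--Gomory rank is at least $2^{d-c_0\log^*d}/\log_2m$.
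\end{corollary}
\begin{proof}
The relaxation has coefficients in $\{0,\pm1\}$ and integer hull $\conv(\sets H_\le)$. For a system with integer data, it suffices to consider cuts with at most $m$ nonzero multipliers, each less than one. After $t$ rounds, the closure thus has an integer description whose variable coefficients are at most $m^t$ in absolute value. In any integer form of the facet with $\kappa=1-1/Q_d$, the coefficient of $g^1$ is a positive multiple of $Q_d$. Hence $m^t\ge Q_d$ once the hull is reached.
\end{proof}

\paragraph{Scope of the Results.} We do not know whether the $\log^*d$ term can be removed. The constants are large, so the theorems are asymptotic, and it is Example~\ref{ex} that applies at the depths used in practice. Theorem~\ref{thm:size} does not cover models in which $g$ itself appears in the capacities, and it does not bound the running time of branch-and-bound. Its practical message is that an exact subproblem for pairs should be a general LP, as in Proposition~\ref{prop:two}\emph{(i)}.

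\section*{References}
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em]\setlength\itemsep{0em}\small
\item S.~Aghaei, A.~G\'omez and P.~Vayanos (2020). Learning optimal classification trees: Strong max-flow formulations. arXiv:2002.09142.
\item S.~Aghaei, A.~G\'omez and P.~Vayanos (2025). Strong optimal classification trees. \emph{Operations Research}. arXiv:2103.15965.
\item S.~Akiyama, C.~Frougny and J.~Sakarovitch (2008). Powers of rationals modulo 1 and rational base number systems. \emph{Israel Journal of Mathematics} 168.
\item B.~Alston, H.~Validi and I.~V.~Hicks (2022). Mixed integer linear optimization formulations for learning optimal binary classification trees. arXiv:2206.04857.
\item D.~Bertsimas and J.~Dunn (2017). Optimal classification trees. \emph{Machine Learning} 106.
\item V.~Chv\'atal, W.~Cook and M.~Hartmann (1989). On cutting-plane proofs in combinatorial optimization. \emph{Linear Algebra and its Applications} 114/115.
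\item S.~Fiorini and K.~Pashkovich (2013). Uncapacitated flow-based extended formulations. arXiv:1306.3119.
\item A.~Itai (1978). Two-commodity flow. \emph{Journal of the ACM} 25.
\item R.~K.~Martin, R.~L.~Rardin and B.~A.~Campbell (1990). Polyhedral characterization of discrete dynamic programming. \emph{Operations Research} 38.
\item D.~P.~Moulton (2001). Representing powers of numbers as subset sums of small sets. \emph{Journal of Number Theory} 89.
\item J.~Tu and W.~Fan (2026). An exact junction-tree extended formulation for optimal classification trees. arXiv:2609.24741.
\item J.~Tu, W.~Fan and Z.~Wu (2026). Generalized optimal classification trees: A mixed-integer programming approach. arXiv:2602.02173.
\item Virtual extended formulations from efficient optimization (2026). arXiv:2612.21167.
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:key}}\label{app}

We first introduce priced subtrees, whose ties force equations on the coefficients of tight inequalities. We then force any rational ratio at some finite height. Next, we show how to compose many ratios at logarithmic extra height, and use this recursively to reduce the height. Finally, we assemble the set $\sets T_\kappa$.

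\subsection{Gadgets}

Fix one feature of each pattern, and refer to it by its pattern. A \emph{gadget} is a perfect binary tree with a nonempty set of \emph{permitted} actions at each node. These are patterns at internal nodes and classes at leaves. Each permitted action has a price, and the smallest price at each node is zero.

For $S\subseteq\{1,2\}$, let $V(S)$ be the minimum of the total price plus $e_T(S)$ over the trees $T$ that use only permitted actions. A tree attaining the minimum is \emph{$S$-optimal}. We have $V(\emptyset)=0$. The \emph{profile} of the gadget is
\[
(A,B,C):=\big(V(\{1\}),\,V(\{2\}),\,V(\{1,2\})\big).
\]
We use subscripts $\ell$ and $r$ for the two child gadgets. Then $V(S)$ is the minimum, over the patterns permitted at the root, of the price plus the following entry. A pattern attaining this minimum is \emph{optimal for $S$}.
\[
\begin{array}{c|cccc}
\text{pattern}&\emptyset&\{1\}&\{2\}&\{1,2\}\\\hline
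00&0&A_\ell&B_\ell&C_\ell\\
11&0&A_r&B_r&C_r\\
01&0&A_\ell&B_r&A_\ell+B_r\\
10&0&A_r&B_\ell&A_r+B_\ell
\end{array}
\]

A \emph{repricing} consists of real weights $a_1,a_2$ and new prices $\pi'$ for the permitted actions, again with minimum zero at each node. Define $V'$ and $(A',B',C')$ as above, using the new prices and charging $a_i$ for an error on datapoint $i$. The repricing \emph{respects} $S$ if every $S$-optimal tree also attains $V'(S)$. A gadget \emph{forces} an equation if the equation holds for every repricing that respects all four subsets of $\{1,2\}$.

\begin{lemma}\label{lem:inherit}
Suppose that a repricing respects $S$. Let pattern $\tau$ be optimal for $S$ at the root, and let it send $S_\ell$ left and $S_r$ right. Then the repricing respects $S_\ell$ in the left child and $S_r$ in the right child, and
\[
V'(S)=\pi'(\tau)+V'_\ell(S_\ell)+V'_r(S_r).
\]
In particular, if it respects $\emptyset$, then it respects $\emptyset$ in every subtree, and actions of price zero keep price zero.
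\end{lemma}
\begin{proof}
Combine $\tau$ with any $S_\ell$-optimal left subtree and any $S_r$-optimal right subtree. The result is $S$-optimal, so it attains $V'(S)$. Neither subtree can then be improved under the new prices, which proves the first claim. The second follows by induction, since the actions of price zero are exactly those optimal for $\emptyset$, and $V'(\emptyset)=0$.
\end{proof}

We can \emph{pad} a gadget by making it the left child of a new root that permits only $00$, with an arbitrary right child. This preserves the profile and the forced equations. We pad without mention whenever heights need to match.

For $A,B\in[0,1]$, the gadget $\cell(A,B)$ has height one, and its root permits only $01$. The left leaf permits $y^1$ at price $A$ and $\bar y^1$ at price $0$. The right leaf permits $y^2$ at price $B$ and $\bar y^2$ at price $0$. Its profile is $(A,B,A+B)$, and $C'=A'+B'$ for every repricing.

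Suppose that a repricing of the cell respects $\emptyset$ and some set containing datapoint 1. By Lemma~\ref{lem:inherit}, it respects $\emptyset$ and $\{1\}$ at the left leaf. There $y^1$ is $\{1\}$-optimal, and so is $\bar y^1$ when $A=1$. Hence
\begin{equation}\label{eq:cell}
A'=\pi'(y^1)-\pi'(\bar y^1),\qquad A=0\Rightarrow A'=0,\qquad A=1\Rightarrow A'=a_1 .
\end{equation}
The symmetric statements hold for datapoint 2, with $B$ and $a_2$.

\subsection{Forcing a Ratio}

The first construction runs the subtractive Euclidean algorithm.

\begin{lemma}\label{lem:ray}
Let $p,q\ge0$ be coprime integers, and let $(A,B)\in[0,1]^2$ be a multiple of $(p,q)$. There is a gadget $R(A,B)$ of height at most $p+q$ with $V(\{1\})=A$ and $V(\{2\})=B$, such that $qA'=pB'$ for every repricing that respects $\emptyset$, $\{1\}$ and $\{2\}$.
\end{lemma}
\begin{proof}
If $p+q=1$, take $\cell(A,B)$ and use \eqref{eq:cell}. Otherwise, assume by symmetry that $p\ge q\ge1$. The left child is $R(A-B,B)$, built inductively for $(p-q,q)$. The right child is $\cell(A,0)$. The root permits $10$ at price $0$ and $01$ at price $B$.

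Both patterns give $A$ on $\{1\}$ and $B$ on $\{2\}$, so both are optimal for both singletons. By Lemma~\ref{lem:inherit}, the repricing respects $\emptyset$ and both singletons in both children. Moreover,
\[
A'=\pi'(01)+A'_\ell,\qquad B'=B'_\ell=\pi'(01)+B'_r .
\]
By \eqref{eq:cell}, $B'_r=0$. Thus $(A'_\ell,B'_\ell)=(A'-B',B')$. The induction hypothesis gives $q(A'-B')=(p-q)B'$, which is the claim.
\end{proof}

We call $\kappa\in(0,1]$ \emph{$h$-forcible} if, for every crossing pair and every $C\in(0,1]$, there is a gadget $Z(\kappa,C)$ of height at most $h$ that has profile $(0,(1-\kappa)C,C)$ and forces
\[
A'=0,\qquad C'-B'=\kappa C'.
\]
Exchanging the two datapoints gives a \emph{mirrored} gadget. It has profile $((1-\kappa)C,0,C)$ and forces $B'=0$ and $C'-A'=\kappa C'$.

\begin{lemma}\label{lem:base}
Every rational $\kappa=p/q\in(0,1]$ is $(p+q+1)$-forcible.
\end{lemma}
\begin{proof}
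The left child is $\cell(0,(1-\kappa)C)$ and the right child is $R(\kappa C,C)$. The root permits $01$ and $10$ at price zero. Pattern $01$ is optimal for $\{1\}$, pattern $10$ is optimal for $\{2\}$, and both give $C$ on $\{1,2\}$. So the profile is as required.

Consider a repricing that respects all four sets. Since both patterns are optimal for $\{1,2\}$, it respects both singletons in both children. Thus $A'_\ell=0$ and $A'_r=\kappa B'_r$. Lemma~\ref{lem:inherit} also gives
\[
A'=A'_\ell,\qquad B'=B'_\ell,\qquad C'=A'_\ell+B'_r=A'_r+B'_\ell .
\]
Hence $A'=0$, $C'=B'_r$ and $C'-B'=A'_r=\kappa C'$.
\end{proof}

\subsection{Chains}

Fix $C\in(0,1]$. For $0\le t\le\hat t\le1$, a \emph{step from $t$ to $\hat t$} is a gadget with profile $(tC,(1-\hat t)C,C)$. For example, $Z(\kappa,C)$ is a step from $0$ to $\kappa$. Under a repricing, we call $A'$ the \emph{entry} of the step and $C'-B'$ its \emph{exit}.

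\begin{lemma}\label{lem:link}
Let the left child be a step from $t_0$ to $t_1$, and let the right child be a step from $t_1$ to $t_2$. Let the root permit $00$, $11$ and $10$ at price zero. This gadget, the \emph{link} of the two steps, is a step from $t_0$ to $t_2$. A repricing that respects all four sets does so in both children, and it satisfies
\[
C'=C'_\ell=C'_r,\qquad A'=A'_\ell,\qquad C'_\ell-B'_\ell=A'_r,\qquad B'=B'_r .
\]
\end{lemma}
\begin{proof}
Since $t_0\le t_1\le t_2$, pattern $00$ is optimal for $\{1\}$ and pattern $11$ is optimal for $\{2\}$. All three patterns give $C$ on $\{1,2\}$, because $A_r+B_\ell=C$. This proves the claim about the profile.

Now apply Lemma~\ref{lem:inherit}. Patterns $00$ and $11$ pass $\{1,2\}$ to both children, $\{1\}$ to the left child, and $\{2\}$ to the right child. Pattern $10$, applied to $\{1,2\}$, passes the two remaining singletons and gives $C'=A'_r+B'_\ell$. The other equations come from $00$ and $11$.
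\end{proof}

A link thus equates the exit of one step with the entry of the next. Links can be arranged in a balanced tree, so a long computation needs little height.

\begin{lemma}\label{lem:chain}
Let $0<t_1\le\dots\le t_m\le1$ satisfy $t_{j+1}=\rho_j(1-t_j)$ with $\rho_j>0$. If $t_1$ and all the numbers $\min\{\rho_j,1/\rho_j\}$ are $h$-forcible, then $t_m$ is $(h+1+\lceil\log_2m\rceil)$-forcible.
\end{lemma}
\begin{proof}
Fix $C$. For each $j<m$, we build a step from $t_j$ to $t_{j+1}$ that has height at most $h+1$ and forces
\begin{equation}\label{eq:step}
C'-B'=\rho_j(C'-A').
\end{equation}
Its right child is $\cell(1,1)$, and its root permits $11$ at price zero and $00$ at a price $\sigma$.
\begin{itemize}\setlength\itemsep{0em}
\item If $\rho_j\le1$, then $\sigma=t_jC$ and the left child is $Z(\rho_j,(1-t_j)C)$.
\item If $\rho_j>1$, then $\sigma=(1-t_{j+1})C$ and the left child is the mirrored $Z(1/\rho_j,t_{j+1}C)$.
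\end{itemize}
In both cases, pattern $00$ gives the values $(t_jC,(1-t_{j+1})C,C)$. These are at most $1$, so $00$ is optimal for every nonempty set.

A repricing that respects all four sets therefore does so in the left child. The price $\pi'(00)$ cancels in differences, so $C'-A'=C'_\ell-A'_\ell$ and $C'-B'=C'_\ell-B'_\ell$. These two quantities equal $C'_\ell$ and $\rho_jC'_\ell$ in the first case. They equal $C'_\ell/\rho_j$ and $C'_\ell$ in the second. This proves \eqref{eq:step}.

Now link $Z(t_1,C)$ and these $m-1$ steps, in order, along a binary tree of height $\lceil\log_2m\rceil$. The result is a step from $0$ to $t_m$. By Lemma~\ref{lem:link}, all steps share the same $C'$, and each exit equals the next entry. The first step has entry $0$ and exit $t_1C'$. By \eqref{eq:step} and induction, the last exit is $t_mC'$.
\end{proof}

\subsection{Reducing the Height}

For an integer $\beta\ge1$, let $D(\beta)$ be the least $h$ such that every rational in $[1/2,1]$ with denominator at most $2^\beta$ is $h$-forcible. It is finite by Lemma~\ref{lem:base}. The next lemma assembles a number with about $k2^k$ bits from ratios with $O(k)$ bits. It extracts digits by a congruence, as in the rational base numeration of Akiyama, Frougny and Sakarovitch (2008). The additional difficulty is to keep the chain monotone.

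\begin{lemma}\label{lem:digits}
Let $k\ge1$, $m=2^k$, $M=2^{k+9}$ and $N=M^{m+2}$. Every multiple of $1/N$ in $[3/8,1/2]$ is $(D(2k+19)+k+O(1))$-forcible.
\end{lemma}
\begin{proof}
We construct a chain backward from the target. For $t<1$, let $\omega(t)=t/(1-t)$. This function is increasing and maps $[1/3,1/2]$ onto $[1/2,1]$. If $t\in[1/3,1/2]$ and $\rho=\omega(t)-\eta>0$ with $\eta\ge0$, then the predecessor $1-t/\rho$ of $t$ satisfies
\begin{equation}\label{eq:odds}
\omega(1-t/\rho)=\frac\rho t-1=\omega(t)-\frac\eta t\ \in\ [\,\omega(t)-3\eta,\ \omega(t)\,].
\end{equation}

\emph{One round.} Let $t$ be a multiple of $M^{-(i+1)}$ with $i\ge2$, and suppose that $\omega:=\omega(t)$ lies in $[1/2+39/M,\,1]$. Choose an odd integer $\nu$ with
\[
\omega^2-6/M\le\nu/M\le\omega^2-4/M .
\]
Then $0<\nu<M$, and $\nu$ is coprime to $M$. The interval $(\omega M^2-M,\ \omega M^2]$ contains $M$ consecutive integers. It therefore contains an integer $e$ such that $\nu$ divides $eM^{i-1}-tM^{i+1}$. Define
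\[
\bar\rho=\frac e{M^2},\qquad\rho=\frac{\nu M}e,\qquad\bar t=1-\frac t{\bar\rho},\qquad\tilde t=1-\frac{\bar t}\rho .
\]
Then $t=\bar\rho(1-\bar t)$ and $\bar t=\rho(1-\tilde t)$. Since $\rho\bar\rho=\nu/M$,
\[
1-\tilde t=\frac{\bar\rho-t}{\rho\bar\rho}=\frac{eM^{i-1}-tM^{i+1}}{\nu}\cdot\frac1{M^i}.
\]
So $\tilde t$ is a multiple of $M^{-i}$.

We now check monotonicity. We have $\omega-1/M<\bar\rho\le\omega$, so \eqref{eq:odds} gives $\omega-3/M\le\omega(\bar t)\le\omega$. In particular, $\bar t\in[1/3,1/2]$. It follows that
\[
\bar\rho\,\omega(\bar t)\ge(\omega-1/M)(\omega-3/M)\ge\omega^2-4/M\ge\nu/M,
\]
so $\rho\le\omega(\bar t)$. On the other hand, $\rho\ge(\omega^2-6/M)/\omega\ge\omega-12/M$. We may thus apply \eqref{eq:odds} to $\bar t$ with $0\le\eta\le12/M$, which gives
\[
\omega-39/M\le\omega(\tilde t)\le\omega(\bar t)\le\omega .
\]
Hence $\tilde t\le\bar t\le t$. Both $\rho$ and $\bar\rho$ lie in $[1/2,1]$ and have denominators at most $M^2$.

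\emph{All rounds.} Start from the target, for which $\omega\ge3/5$, and perform the rounds $i=m+1,m,\dots,2$. The total decrease of $\omega$ is at most $39m/M=39/512<1/10$, so the hypothesis of each round holds. We end at a multiple $t_2$ of $M^{-2}$ in $[1/3,1/2]$.

Put $t_1=1/3$ and $\rho_1=3t_2/2$. This ratio lies in $[1/2,3/4]$ and has denominator at most $2M^2=2^{2k+19}$. The number $1/3$ is $5$-forcible by Lemma~\ref{lem:base}. The resulting chain has $2m+2\le2^{k+2}$ terms, and Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\begin{lemma}\label{lem:height}
We have $D(\beta)\le\log_2\beta+O(\log^*\beta)$ as $\beta\to\infty$.
\end{lemma}
\begin{proof}
Let $k$ be the least positive integer with $k2^k\ge2\beta$. Let $N$ be as in Lemma~\ref{lem:digits}, and put $N_0=N/8$. Then $N_0\ge2^{2\beta+3}$. Write $h=D(2k+19)+k$.

First, let $\theta\in[1/2,1]$ be a multiple of $1/N_0$. Let $j\in\{4,\dots,8\}$ be the least index with $j\theta/8\ge1/2$. Then $t=1-j\theta/8$ is a multiple of $1/N$ in $[3/8,1/2]$, and $t\le\theta=(8/j)(1-t)$. By Lemmas~\ref{lem:base}, \ref{lem:chain} and~\ref{lem:digits}, $\theta$ is $(h+O(1))$-forcible.

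Next, let $\kappa=p/q\in(1/2,1]$ with $q\le2^\beta$. The value $1/2$ itself is covered by Lemma~\ref{lem:base}. Put
\[
e=\lceil N_0/(2p)\rceil,\qquad t=1-ep/N_0,\qquad\theta=eq/N_0 .
\]
Since $N_0\ge8p$, we have $t\in[3/8,1/2]$. Since $p\le q\le2p-1$ and $N_0\ge2pq$, we have
\[
\frac12\le\theta\le\frac q{2p}+\frac q{N_0}\le1 .
\]
Moreover, $t\le\kappa=(1-t)/\theta$. By Lemma~\ref{lem:chain} with ratio $1/\theta$, the number $\kappa$ is $(h+O(1))$-forcible. We have shown that
\[
D(\beta)\le D(2k+19)+k+O(1).
\]

The minimality of $k$ gives $k2^k\le8\beta$. Hence $k+\log_2(2k+19)\le\log_2\beta+O(1)$. The excess $E(\beta):=D(\beta)-\log_2\beta$ therefore satisfies $E(\beta)\le E(2k+19)+O(1)$, where $2k+19\le2\log_2\beta+25$. After $O(\log^*\beta)$ iterations, the argument is bounded by an absolute constant.
\end{proof}

\subsection{Assembly}

By Lemma~\ref{lem:height}, we can choose $c_0$ and $d_0$ so that $D(\log_2Q_d)\le d-3$ for all $d\ge d_0$. Fix $\kappa$ as in Proposition~\ref{prop:key}. We use three steps with $C=1$.
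\begin{enumerate}\setlength\itemsep{0em}
\item The gadget $\cell(0,1)$ is a step from $0$ to $0$. By \eqref{eq:cell} and its symmetric version, it forces $C'=a_2$.
\item The gadget $Z(\kappa,1)$, of height $d-3$, is a step from $0$ to $\kappa$. It forces its exit to be $\kappa C'$.
\item The third gadget has left child $\cell(\kappa,1-\kappa)$ and right child $\cell(1,0)$. Its root permits $00$ and $11$ at price zero. Its profile is $(\kappa,0,1)$, so it is a step from $\kappa$ to $1$. Pattern $11$ is optimal for $\{1,2\}$, which forces $C'=a_1$. Pattern $00$ is optimal for $\{1\}$, which forces $A'=\pi'(y^1)-\pi'(\bar y^1)$ at the left leaf of the left cell.
\end{enumerate}
Let $n^*$ be that leaf. Link the first two steps, and then link the result with the third. By Lemma~\ref{lem:link}, we obtain a gadget of height $d-1$ that forces
\begin{equation}\label{eq:final}
a_1=a_2,\qquad\pi'_{n^*}(y^1)-\pi'_{n^*}(\bar y^1)=\kappa a_1 .
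\end{equation}

Make this gadget the left child of a root that permits all four patterns, with an arbitrary right child. Price each pattern at the largest entry of the column $\{1,2\}$ of the table, minus its own entry. All four patterns are then optimal for $\{1,2\}$, and they pass the four subsets of $\{1,2\}$ to the left child. By Lemma~\ref{lem:inherit}, every repricing that respects $\{1,2\}$ in this final gadget satisfies \eqref{eq:final}. The position of $n^*$ depends only on $d$.

Let $\sets T_\kappa$ be the set of $\{1,2\}$-optimal trees of the final gadget. These are balanced trees of depth $d$. Let $v=V(\{1,2\})\ge0$. Let $\pi$ list the prices of the permitted actions, and assign price $v$ to every other action. The inequality
\[
g^1+g^2\le2-v+\pi^\top\xi
\]
holds at every tree that uses only permitted actions, by the definition of $v$. At every other tree, its right hand side is at least $2$. It is tight at the trees in $\sets T_\kappa$. This proves \emph{(i)}.

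For \emph{(ii)}, take the coefficients of $L$ on the permitted actions, and shift them at each node so that their minimum is zero. Together with $a_1$ and $a_2$, they form a repricing. The hypothesis says that the new price plus the weighted errors is at least some constant on all permitted trees, and that it equals this constant on $\sets T_\kappa$. Thus the repricing respects $\{1,2\}$. Equation~\eqref{eq:final} gives $a_1=a_2$ and $\partial_{n^*}L=\kappa a_1$.\qed

\end{document}
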